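\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\w}{\mathrm{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tt}{\widetilde{T}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{\textbf{The optimal constant in the condition on RIC and ROC for recovery of signals via prior support information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
Chen and Li proved that weighted $l_1$ minimization with a support estimate is stable and robust when $\delta_a+C\theta_{a,b}<1$, for an explicit constant $C$. We prove recovery with explicit constants that never exceed theirs and can be smaller by an unbounded factor. We also give matching lower bounds. They determine the least admissible constant exactly on a large range of parameters, up to an absolute factor for all parameters, and to first order for accurate estimates and small weights when $b\geq a$. For example, let $a=b=k$ and put weight zero on an estimate of size $k$ and accuracy $\alpha\to1$. The previously known constant has order $(1-\alpha)^{1/4}$, while the optimal one is asymptotic to $c_0(1-\alpha)^{1/3}$ with an explicit $c_0\approx0.69$.

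\medskip
\noindent\textbf{Keywords} Compressed sensing, Restricted isometry constant, Restricted orthogonality constant, Weighted $l_1$ minimization, Optimal constant

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)} 94A12, 90C25, 15A60

\section{Introduction}

The basic problem of compressed sensing is to reconstruct a sparse or nearly sparse signal $x\in\mathbb{R}^N$ from
\begin{equation}\label{model}
y=Ax+z,
\end{equation}
where $A\in\mathbb{R}^{n\times N}$ is known and the noise $z$ lies in a known set $\mathcal B$. The usual choices are
\[
\mathcal B^{l_2}(\varepsilon)=\{z:\|z\|_2\leq\varepsilon\}\quad\text{and}\quad
\mathcal B^{DS}(\varepsilon)=\{z:\|A^Tz\|_\infty\leq\varepsilon\}.
\]
Many guarantees for $l_1$ minimization use the following two quantities of Cand\`es and Tao \cite{CT}. A vector is called $a$-sparse if it has at most $a$ nonzero entries.

\begin{Definition}
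The restricted isometry constant (RIC) $\delta_a$ of $A$ is the least $\delta\geq0$ such that $\big|\|Au\|_2^2-\|u\|_2^2\big|\leq\delta\|u\|_2^2$ for every $a$-sparse $u$.
\end{Definition}

\begin{Definition}
For $a+b\leq N$, the restricted orthogonality constant (ROC) $\theta_{a,b}$ of $A$ is the least $\theta\geq0$ such that $|\langle Au,Av\rangle|\leq\theta\|u\|_2\|v\|_2$ whenever $u$ is $a$-sparse, $v$ is $b$-sparse and their supports are disjoint.
\end{Definition}

Cand\`es and Tao showed that $\delta_k+\theta_{k,k}+\theta_{k,2k}<1$ suffices for the recovery of $k$-sparse signals. Cai, Wang and Xu \cite{CWX} obtained the condition $\delta_{1.25k}+\theta_{k,1.25k}<1$. Cai and Zhang \cite{CZ2} then found the sharp condition
\begin{equation}\label{cond}
\delta_a+C\theta_{a,b}<1\qquad(1\leq a\leq k,\ b\geq1)
\end{equation}
with $C=\max\{(2k-a)/\sqrt{ab},\sqrt{(2k-a)/a}\}$.

When an estimate $\Tt$ of the support is available, one fixes $\omega\in[0,1]$ and solves
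\begin{equation}\label{wl1}
\underset{x'\in\mathbb R^N}{\rm minimize}\ \ \|x'\|_{1,\w}=\sum_i\w_i|x'_i|
\quad\text{subject to}\quad y-Ax'\in\mathcal B,\qquad
\w_i=\begin{cases}\omega,&i\in\Tt,\\1,&i\notin\Tt.\end{cases}
\end{equation}
Vaswani and Lu \cite{VL} studied $\omega=0$, and Friedlander et al.\ \cite{FMSY} studied general $\omega$. Mansour and Saab \cite{MS} characterized exact recovery by a null space property. Conditions on the RIC alone were developed by Chen, Li and Wu \cite{CLW}, by Needell, Saab and Woolf \cite{NSW}, and by Ge, Chen and Ng \cite{GCN1,GCN2,GCN3}. The closest work to ours is that of Chen and Li \cite{CL}. They proved that (\ref{cond}) suffices for (\ref{wl1}) with a constant $C_{\CL}$ depending on $\omega$ and on the size and accuracy of $\Tt$. We know of no later improvement of that constant.

In this paper we study the least constant $C^*$ for which (\ref{cond}) guarantees recovery by (\ref{wl1}). We prove a recovery theorem whose constant is at most $C_{\CL}$, equals $C^*$ on a large range, and is always within an absolute factor of $C^*$. For accurate estimates, small weights and $b\geq a$, we find the asymptotic value of $C^*$. The ratio $C_{\CL}/C^*$ turns out to be unbounded.

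The proofs in \cite{CZ2,CL} separate the $a$ largest entries of the error from the rest. For an accurate estimate, this split gives the wrong exponent. We instead separate more than $a$ entries and use the ROC to pay for the extra ones. The matching examples have null vectors with entries of several different sizes.

Section \ref{s2} contains notation, lemmas and the theorem of Chen and Li. The results are stated in Section \ref{s3} and proved in Section \ref{s4}.

\section{Preliminaries}\label{s2}

Throughout, $1\leq a\leq k$, $b\geq1$ and $a+b\leq N$. The vector $h_S$ equals $h$ on $S$ and vanishes elsewhere, and $h_{\max(a)}$ keeps the $a$ entries of $h$ of largest modulus. Let $T_0$ be a set of $k$ indices carrying $x_{\max(k)}$. Write $|\Tt|=\rho k$ and $|\Tt\cap T_0|=\alpha\rho k$. The numbers of correct, missed and wrong indices are
\[
p=|T_0\cap\Tt|=\alpha\rho k,\qquad q=|T_0\setminus\Tt|=k-p,\qquad r=|\Tt\setminus T_0|=(1-\alpha)\rho k.
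\]
We put
\[
\Delta=k+r-a,\qquad W=\|\w_{T_0}\|_2=\sqrt{q+\omega^2p},
\]
\[
E=\|x_{T_0^c}\|_{1,\w}=\omega\|x_{T_0^c}\|_1+(1-\omega)\|x_{\Tt^c\cap T_0^c}\|_1 .
\]
Let $g(1)=1$, and for integers $l\geq2$ let
\[
g(l)=\max\{\sqrt{ij}:\ i,j\in\mathbb Z,\ 1\leq i\leq a,\ 1\leq j\leq b,\ i+j\leq l\}.
\]
We denote by $\lambda_a$ the minimum of $\|Au\|_2^2$ over $a$-sparse unit vectors, so $\lambda_a\geq1-\delta_a$. The matrix $\Gamma$ is $-A^TA$ with its diagonal replaced by zeros. Thus $u^T\Gamma v=-\langle Au,Av\rangle$ when $u$ and $v$ have disjoint supports. Finally,
\[
\K=\{h:\ \|h_{T_0^c}\|_{1,\w}\leq\|h_{T_0}\|_{1,\w}\}.
\]

\begin{Definition}
Fix $a,b,k,\alpha,\rho,\omega$. A number $C\geq0$ is admissible if, for every $N$, every $A$ satisfying (\ref{cond}) and all $T_0,\Tt$ with these parameters, each $x$ with support $T_0$ is the unique solution of (\ref{wl1}) with $y=Ax$ and $\mathcal B=\{0\}$. The infimum of the admissible numbers is denoted by $C^*$.
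\end{Definition}

We need four lemmas. The first is quoted from Cai and Zhang, and the others are proved in Section \ref{s4}.

\begin{Lemma}[\cite{CZ}, Lemma 1.1]\label{poly}
If $\|v\|_\infty\leq\tau$ and $\|v\|_1\leq b\tau$, then $v$ is a convex combination of $b$-sparse vectors $v_j$ with $\supp v_j\subseteq\supp v$, $\|v_j\|_1=\|v\|_1$ and $\|v_j\|_\infty\leq\tau$.
\end{Lemma}

Parts (1) and (2) of the next lemma are variants of the square root lifting inequality \cite{CWX} and of \cite[Lemma 5.1]{CZ2}. Parts (3) and (4) are proved by averaging over subsets, a device used for the RIC by Zhang and Li \cite{ZL}.

\begin{Lemma}\label{avg}
Let $l\geq a$ be an integer and let $u$ be $l$-sparse.
\begin{description}
\item[\rm(1)] $u$ is a sum of $a$-sparse vectors $u_j$ with $\supp u_j\subseteq\supp u$ and $\sum_j\|u_j\|_2\leq\sqrt{l/a}\,\|u\|_2$.
\item[\rm(2)] If $\supp v\cap\supp u=\emptyset$, then
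\[
|\langle Au,Av\rangle|\leq\theta_{a,b}\sqrt{l/a}\,\|u\|_2\max\big\{\|v\|_1/\sqrt b,\ \sqrt{\|v\|_1\|v\|_\infty}\big\}.
\]
\item[\rm(3)] $\|Au\|_2^2\geq\big(\lambda_a-\frac{l-a}{g(l)}\theta_{a,b}\big)\|u\|_2^2$.
\item[\rm(4)] If $b\geq a$ and $v$ is any $l$-sparse vector, then
$|u^T\Gamma v|\leq\frac la\theta_{a,b}\big(\|u\|_2\|v\|_2+\sum_i|u_iv_i|\big)$.
\end{description}
\end{Lemma}

The third lemma combines the null space argument of \cite{MS} with a rescaling of $A$.

\begin{Lemma}\label{char}
$C^*$ is the supremum of $\lambda_a/\theta_{a,b}$ over all $N,T_0,\Tt$ and $A$ such that $\lambda_a>0$ and $\ker A\cap\K\neq\{0\}$, where $\sup\emptyset=0$. Every real $C\geq C^*$ is admissible.
\end{Lemma}

The last lemma gives all our lower bounds. It extends the example in \cite{CZ2}, which corresponds to $h=\xi$ constant on its support. Related matrices of the form ``diagonal minus rank one'' occur in \cite{BDSS}.

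\begin{Lemma}\label{ex}
Let $h\in\K$ and $\xi$ be nonnegative vectors with the same support. Suppose that $\sum_{i\notin S}h_i\xi_i\geq m>0$ whenever $|S|\leq a$. Let $\vartheta$ be the maximum of $\|\xi_I\|_2\|\xi_J\|_2$ over disjoint sets with $|I|\leq a$ and $|J|\leq b$. Then
\[
C^*\geq\frac{\langle h,\xi\rangle}{\vartheta}\Big(\max_{i\in\supp h}\frac{h_i}{\xi_i}+\frac{\|h_{\max(a)}\|_2^2}{m}\Big)^{-1}.
\]
\end{Lemma}

In our notation, the result to be improved reads as follows.

\begin{Theorem}[\cite{CL}, Theorem 3.1]
Let $C_{\CL}=\max\{s_{\CL}/\sqrt{ab},\sqrt{s_{\CL}/a}\}$, where
\[
s_{\CL}=\Big\lceil k-a+\omega k+(1-\omega)\sqrt{(q+r)\max\{q+r,a\}}\,\Big\rceil .
\]
If (\ref{cond}) holds with $C=C_{\CL}$, then in both noise models the minimizer $\widehat x$ of (\ref{wl1}) satisfies $\|\widehat x-x\|_2\leq2D_0\varepsilon+2D_1E$, with explicit constants $D_0$ and $D_1$.
\end{Theorem}

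The sharpness theorem in \cite{CL} states that, for $a\leq s_{\CL}\leq k$, the number $1$ on the right of (\ref{cond}) cannot be increased. This does not imply $C^*=C_{\CL}$; see Remark \ref{range}.

\section{Main results}\label{s3}

For a parameter $\mu\geq1$ with $\mu\omega\leq1$, put
\[
s=s(\mu)=k-a+r+\mu(q+\omega p-\omega r).
\]
Note that $s-\mu q=k-a+(1-\mu\omega)r+\mu\omega p\geq\mu\omega p$. So if $s<\mu a$, then $q<a$, and $t=(s-\mu q)/(a-q)$ satisfies $\mu\omega\leq t<\mu$. Define
\[
s_1=\begin{cases}s,&s\geq\mu a,\\ \sqrt{a(\mu^2q+(a-q)t^2)},&s<\mu a,\end{cases}
\qquad
s_2=\begin{cases}s,&s\geq\mu a/2,\\ \frac a2\Big(t+\sqrt{t^2+\frac{\mu^2q}{a-q}}\Big),&s<\mu a/2.\end{cases}
\]

\begin{Theorem}\label{main}
Let $x\in\mathbb R^N$ be arbitrary, let $y=Ax+z$ with $z\in\mathcal B$, and let $\widehat x$ be a minimizer of (\ref{wl1}). Put $\zeta=\sqrt{1+\delta_a}$ if $\mathcal B=\mathcal B^{l_2}(\varepsilon)$, and $\zeta=\sqrt a$ if $\mathcal B=\mathcal B^{DS}(\varepsilon)$. Choose $C,K_0,K_1,K_2$ in either of the following ways.
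\begin{description}
\item[\rm(1)] For any $\mu$ as above with $s(\mu)>0$,
\[
C=C_1(\mu)=\max\Big\{\frac{s_1}{\sqrt{ab}},\sqrt{\frac{s_2}{a}}\Big\},
\]
\[
K_0=\sqrt{1+\frac{s_2}a},\qquad K_1=\frac{2\mu}{\sqrt{\min\{b,4s_2\}}},\qquad K_2=\frac{\mu}{\sqrt{a+s_2}}.
\]
\item[\rm(2)] For any integer $\nu\geq0$, with $l=k+r+\nu$ and $\bar\nu=\max\{1,4\nu\}$,
\[
C=C_2(\nu)=\frac{\Delta+\nu}{g(l)}+W\sqrt{\frac{l}{a\min\{b,\bar\nu\}}},
\]
\[
K_0=\sqrt{\frac la}\Big(1+\frac W{\sqrt{\bar\nu}}\Big),\qquad K_1=\frac2{\sqrt{\min\{b,\bar\nu\}}},\qquad K_2=\frac2{\sqrt{\bar\nu}}.
\]
\end{description}
If $\delta_a+C\theta_{a,b}<1$, then
\begin{equation}\label{err}
\|\widehat x-x\|_2\leq\frac{K_0\,(2\zeta\varepsilon+K_1\theta_{a,b}E)}{1-\delta_a-C\theta_{a,b}}+K_2E.
\end{equation}
\end{Theorem}

\begin{Remark}\label{swap}
Taking $\varepsilon=E=0$ shows that these constants are admissible. If $s(\mu)=0$, then $\Delta=W=0$ and $C_2(0)=0$. The constants computed for the pair $(\min\{a,b\},\max\{a,b\})$ are also admissible for $(a,b)$, because $\delta_{\min\{a,b\}}\leq\delta_a$ and $\theta_{a,b}=\theta_{b,a}$. We write $\overline C$ for the infimum of all the constants so obtained.
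\end{Remark}

The next theorem shows that $\overline C$ is optimal, either exactly or up to an absolute factor. Put $\mu_0=1$ if $\omega r\leq q+\omega p$, and $\mu_0=1/\omega$ otherwise. Let $s_0=s(\mu_0)$.

\begin{Theorem}\label{sharp}
\leavevmode
\begin{description}
\item[\rm(1)] If $s_0\geq\mu_0a$, then
\[
\frac{s_0}{\sqrt{a\min\{b,\lceil s_0\rceil\}}}\leq C^*\leq\overline C\leq\frac{s_0}{\sqrt{a\min\{b,s_0\}}}.
\]
If in addition $b\leq s_0$ or $s_0$ is an integer, then $C^*=\max\{s_0/\sqrt{ab},\sqrt{s_0/a}\}$.
\item[\rm(2)] If $s(1)<a$, put $b_0=\min\{b,k\}$ and $\nu_0=\max\{1,\lceil(kb_0W^2)^{1/3}\rceil\}$. Then
\[
\frac{\Phi}{11}\leq C^*\leq\overline C\leq6\Phi,\qquad\text{where}\quad
\Phi=\frac{\Delta}{\sqrt{kb_0}}+\frac W{\sqrt{\min\{b,\nu_0\}}}.
\]
\item[\rm(3)] If $\omega r>q+\omega p$, put $a_0=\min\{a,b\}$ and $R=\min\{r,\ p+\omega^{-1}\sqrt{q\max\{q,a_0\}}\}$. Then
\[
\frac{\Phi'}5\leq C^*\leq\overline C\leq2\Phi',\qquad\text{where}\quad\Phi'=\frac{R}{\sqrt{a\min\{b,R\}}}.
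\]
\end{description}
These cases cover all parameters. In particular, $C^*\leq\overline C\leq66\,C^*$ always holds.
\end{Theorem}

\begin{Remark}\label{range}
We have $\mu_0=1$ whenever $\alpha\geq\frac12$, $\rho\leq1$ or $\omega=0$. When $\mu_0=1$,
\[
s_0=k-a+\omega k+(1-\omega)(1+\rho-2\alpha\rho)k,
\]
and part (1) applies to every $a\leq k/2$, and to every $a\leq k$ if $\alpha\leq\frac12$. For example, let $k=8$, $a=b=4$, $\omega=0$, $\alpha=1$ and $\rho=7/8$. Then $s_{\CL}=6\in[a,k]$ and $C_{\CL}=3/2$, whereas $C^*=5/4$.
\end{Remark}

For accurate estimates and small weights, the absolute factor can be removed asymptotically. For $\varphi,\psi\in[0,1]$ put $D=\varphi(\varphi+\psi)$ and $f(\varphi)=\omega\varphi+\sqrt{(q/a)(1-\varphi^2)}$. Define
\begin{equation}\label{Psi}
\Psi=\max_{0\leq\varphi,\psi\leq1}\Big\{D\,\frac\Delta a+\big[D(1-\psi^2)f(\varphi)^2\big]^{1/3}\Big\},
\qquad
\eta=\frac\Delta a+\Big(\frac qa+\omega^2\Big)^{1/3}.
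\end{equation}

\begin{Theorem}\label{asym}
We have $\eta/2\leq\Psi\leq2\eta$. There are absolute constants $\eta_0,K>0$ such that, if $b\geq a$ and $\eta\leq\eta_0$, then
\[
|C^*-\Psi|\leq K\big(\eta^{6/5}+a^{-1}\big).
\]
Hence, for $b\geq a$, $C^*/\Psi\to1$ as $\eta\to0$ and $a\eta\to\infty$.
\end{Theorem}

\begin{Remark}
Condition (\ref{cond}) with $C=C^*$ also gives stable and robust recovery. By Lemma \ref{char} it forces $\ker A\cap\K=\{0\}$. Hence the function
\[
\|Ah\|_2+\max\{0,\|h_{T_0^c}\|_{1,\w}-\|h_{T_0}\|_{1,\w}\}
\]
has a positive minimum on the unit sphere, and the same holds with $\|A^TAh\|_\infty$ in place of $\|Ah\|_2$. By (\ref{cone}) below, $\|\widehat x-x\|_2\leq K'(\varepsilon+E)$, where $K'$ depends on $A$ and the parameters. Outside the cases treated here, we do not determine the exact value of $C^*$.
\end{Remark}

We finish by comparing our constants with $C_{\CL}$.

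\begin{Proposition}\label{comp}
\leavevmode
\begin{description}
\item[\rm(1)] For all parameters, $\overline C\leq C_1(1)\leq C_{\CL}$. The second inequality is strict if $\omega<1$ and $0<q+r<a\leq s(1)$.
\item[\rm(2)] Let $a=b=k$, $\omega=0$, $\rho=1$ and $\alpha<1$. Then $C_{\CL}\geq(2(1-\alpha))^{1/4}$. As $\alpha\to1$, $C^*\sim c_0(1-\alpha)^{1/3}$, where
\[
c_0=\max_{0\leq\varphi,\psi\leq1}\big[\varphi(\varphi+\psi)(1-\varphi^2)(1-\psi^2)\big]^{1/3}\approx0.69.
\]
\item[\rm(3)] Let $a=b=k$ and $\Tt=T_0$. Then $C_{\CL}\geq\omega^{1/2}$. As $\omega\to0$ and $k\omega^{2/3}\to\infty$, $C^*\sim(32/27)^{1/3}\omega^{2/3}$.
\item[\rm(4)] Let $a=b=k$, $\omega=0$, $q=0$ and $1\leq r\leq k$. Then $C_{\CL}\geq(r/k)^{1/4}$, while $C^*=r/g(k+r)$. This equals $2r/(k+r)$ if $k+r$ is even.
\end{description}
\end{Proposition}

\section{Proofs}\label{s4}

We write $\theta=\theta_{a,b}$. Random subsets of a given size are chosen uniformly.

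\begin{proof}[Proof of Lemma \ref{avg}]
(1) We may assume that $l'=|\supp u|>a$. For a random $a$-subset $S$ of $\supp u$, we have $u=\frac{l'}a\E u_S$ and $\E\|u_S\|_2\leq\sqrt{a/l'}\|u\|_2$. This is the required decomposition.

(2) Apply Lemma \ref{poly} with $\tau=\max\{\|v\|_\infty,\|v\|_1/b\}$. Each $v_j$ satisfies $\|v_j\|_2\leq\sqrt{\tau\|v\|_1}$. Now use (1) and the definition of $\theta$.

(3) The case $l=a$ is trivial. Since $g$ is constant for $l\geq a+b$, we may assume that $a<l\leq N$. Fix a set $V\supseteq\supp u$ of size $l$. For a random $a$-subset $S$ of $V$,
\[
\lambda_a\|u\|_2^2\leq\frac la\E\|Au_S\|_2^2=\|Au\|_2^2+\frac{l-a}{l-1}u^T\Gamma u.
\]
Let $i,j$ attain $g(l)$, and let $I,J$ be random disjoint subsets of $V$ of sizes $i,j$. Then
\[
\frac{ij}{l(l-1)}u^T\Gamma u=\E\,u_I^T\Gamma u_J\leq\theta\,\E\big(\|u_I\|_2\|u_J\|_2\big)\leq\theta\frac{\sqrt{ij}}l\|u\|_2^2.
\]
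The two inequalities together give (3).

(4) Normalize $\|u\|_2=\|v\|_2=1$ and put $d_i=|u_i|+|v_i|$. Independently for each $i$ with $d_i>0$, let $(u_i',v_i')$ equal $(d_i\operatorname{sgn}u_i,0)$ with probability $|u_i|/d_i$, and $(0,d_i\operatorname{sgn}v_i)$ otherwise. Set the other entries to zero. Then $u'$ and $v'$ are $l$-sparse with disjoint supports, and $\E u_i'v_j'=u_iv_j$ for $i\neq j$. Since $\Gamma$ has zero diagonal, $u^T\Gamma v=\E\,u'^T\Gamma v'$. Applying (1) to both $u'$ and $v'$ gives
\[
|u'^T\Gamma v'|\leq\frac la\theta\|u'\|_2\|v'\|_2\leq\frac la\theta\cdot\frac12\sum_id_i^2=\frac la\theta\Big(1+\sum_i|u_iv_i|\Big).\qedhere
\]
\end{proof}

If $x$ is feasible and $\|x+h\|_{1,\w}\leq\|x\|_{1,\w}$, the triangle inequality on $T_0$ and on $T_0^c$ gives the usual cone inequality (see \cite{FMSY})
\begin{equation}\label{cone}
\|h_{T_0^c}\|_{1,\w}\leq\|h_{T_0}\|_{1,\w}+2E.
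\end{equation}

\begin{proof}[Proof of Lemma \ref{char}]
If $\theta=0$, then $A^TA$ is diagonal, so a nontrivial kernel forces $\lambda_a=0$. The ratios are therefore well defined. Call their supremum $C'$.

If exact recovery fails for $A$, then (\ref{cone}) with $E=0$ gives a nonzero vector in $\ker A\cap\K$. Hence $1-\delta_a\leq\lambda_a\leq C\theta$ for every real $C\geq C'$, and every such $C$ is admissible.

Conversely, let $0\neq h\in\ker A\cap\K$ and $\lambda_a>0$. Rescale $A$ to have operator norm $1$. This preserves $\lambda_a/\theta$ and makes $\delta_a=1-\lambda_a$. Take $x$ with support $T_0$ and with $x_i=h_i$ for $i\in T_0\cap\supp h$. Then $A(x-h)=Ax$ and
\[
\|x-h\|_{1,\w}=\|x\|_{1,\w}-\|h_{T_0}\|_{1,\w}+\|h_{T_0^c}\|_{1,\w}\leq\|x\|_{1,\w}.
\]
So recovery fails, and no $C<\lambda_a/\theta$ is admissible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ex}]
Put $M=\langle h,\xi\rangle$ and $G=\operatorname{diag}(d_i)-\xi\xi^T$. Here $d_i=M\xi_i/h_i$ on $\supp h$, and $d_i$ is sufficiently large elsewhere. Then $Gh=0$, and $G$ is positive semidefinite by the Cauchy--Schwarz inequality. Write $G=A^TA$. Clearly $\theta\leq\vartheta$. For $S\subseteq\supp h$ with $|S|\leq a$, the Sherman--Morrison formula gives the inverse of the principal submatrix $G_S$:
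\[
G_S^{-1}=\frac1M\Big(\operatorname{diag}(h_i/\xi_i)_{i\in S}+\frac{h_Sh_S^T}{\sum_{i\notin S}h_i\xi_i}\Big).
\]
Thus $\lambda_a\geq M\big(\max_i h_i/\xi_i+\|h_{\max(a)}\|_2^2/m\big)^{-1}$, and Lemma \ref{char} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $h=\widehat x-x$. Depending on the noise model, $\|Ah\|_2\leq2\varepsilon$ or $\|A^TAh\|_\infty\leq2\varepsilon$. In both cases $|\langle Au,Ah\rangle|\leq2\zeta\varepsilon\|u\|_2$ for $a$-sparse $u$. By Lemma \ref{avg}(1),
\begin{equation}\label{noise}
|\langle Au,Ah\rangle|\leq2\zeta\varepsilon\sqrt{l/a}\,\|u\|_2\qquad\text{for $l$-sparse $u$ and $l\geq a$}.
\end{equation}

(1) Let $h_1^*\geq h_2^*\geq\cdots$ be the moduli of the entries of $h$. By (\ref{cone}),
\[
\|h\|_1\leq\sum_{i\in T_0}(1+\mu\w_i)|h_i|+\sum_{i\notin T_0}(1-\mu\w_i)|h_i|+2\mu E.
\]
Drop the terms with coefficient $1-\mu\leq0$, indexed outside $T_0\cup\Tt$, and use the rearrangement inequality. This gives
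\begin{equation}\label{sorted}
\|h\|_1\leq(1+\mu)\sum_{i\leq q}h_i^*+(1+\mu\omega)\sum_{q<i\leq k}h_i^*+(1-\mu\omega)\sum_{k<i\leq k+r}h_i^*+2\mu E.
\end{equation}
The coefficients of the $h_i^*$ are nonnegative and sum to $a+s$. Put $u=h_{\max(a)}$, $v=h-u$ and $\tau=h_a^*$. Subtract $\|u\|_1$ from (\ref{sorted}) and use $h_i^*\leq\tau$ for $i>a$. We obtain
\[
\|v\|_1\leq\ell+2\mu E,\qquad \ell=s\tau+\mu\sum_{i\leq a}\w_i^*(h_i^*-\tau),
\]
where $\w_i^*=1$ for $i\leq q$ and $\w_i^*=\omega$ for $i>q$. We claim that
\begin{equation}\label{claim}
\ell\leq\frac{s_1}{\sqrt a}\|u\|_2,\qquad\tau\ell\leq\frac{s_2}a\|u\|_2^2.
\end{equation}
If $s\geq\mu a$, then $\ell\leq s\tau+\frac sa\sum_{i\leq a}(h_i^*-\tau)=\frac sa\|u\|_1$, which gives the first bound. If $s\geq\mu a/2$, then
\[
\tau\ell\leq\frac sa\sum_{i\leq a}\big(\tau^2+2\tau(h_i^*-\tau)\big)\leq\frac sa\|u\|_2^2,
\]
which is the second bound.

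In the remaining cases $s<\mu a$. Let $X^2=\sum_{i\leq q}(h_i^*)^2$ and $Y^2=\sum_{q<i\leq a}(h_i^*)^2$, with $X,Y\geq0$. Since $s=\mu q+t(a-q)$ and $t\geq\mu\omega$,
\[
\ell\leq\mu\sum_{i\leq q}h_i^*+t\sum_{q<i\leq a}h_i^*\leq\mu\sqrt q\,X+t\sqrt{a-q}\,Y,\qquad\tau\leq\frac Y{\sqrt{a-q}}.
\]
The first bound follows by Cauchy--Schwarz. The second follows from
\[
(cX+tY)Y\leq\tfrac12\big(t+\sqrt{t^2+c^2}\big)(X^2+Y^2)\qquad\text{with } c=\mu\sqrt{q/(a-q)}.
\]
This proves (\ref{claim}).

Since $\|v\|_\infty\leq\tau\leq\|u\|_2/\sqrt a$, we deduce
\[
\|v\|_2^2\leq\|v\|_1\|v\|_\infty\leq\frac{s_2}a\|u\|_2^2+\frac{2\mu E}{\sqrt a}\|u\|_2.
\]
Completing the squares and using the first bound in (\ref{claim}) gives
\[
\max\big\{\|v\|_1/\sqrt b,\sqrt{\|v\|_1\|v\|_\infty}\big\}\leq C\|u\|_2+K_1E,\qquad\|h\|_2\leq K_0\|u\|_2+K_2E.
\]
By (\ref{noise}) and Lemma \ref{avg}(2) with $l=a$,
\[
(1-\delta_a)\|u\|_2^2\leq\langle Au,Ah\rangle-\langle Au,Av\rangle\leq\|u\|_2\big(2\zeta\varepsilon+C\theta\|u\|_2+K_1\theta E\big).
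\]
Solving for $\|u\|_2$ proves (\ref{err}).

(2) Let $U=T_0\cup\Tt$, so $|U|=k+r$. Form $V$ by adding to $U$ the indices of the $\nu$ entries of $h$ of largest modulus outside $U$ (all of them, if there are fewer). Put $u=h_V$, $v=h-u$ and $H=\|h_{U^c}\|_1$. Then $u$ is $l$-sparse, and (\ref{cone}) gives $H\leq W\|u\|_2+2E$. Since $\|v\|_1\leq H-\nu\|v\|_\infty$, we have the standard estimate
\[
\|v\|_2^2\leq\|v\|_1\|v\|_\infty\leq H^2/\bar\nu .
\]
By (\ref{noise}) and parts (2) and (3) of Lemma \ref{avg},
\[
\Big(1-\delta_a-\frac{\Delta+\nu}{g(l)}\theta\Big)\|u\|_2^2\leq\langle Au,Ah\rangle-\langle Au,Av\rangle
\leq\sqrt{\frac la}\,\|u\|_2\Big(2\zeta\varepsilon+\theta\,\frac{W\|u\|_2+2E}{\sqrt{\min\{b,\bar\nu\}}}\Big).
\]
Hence $(1-\delta_a-C\theta)\|u\|_2\leq\sqrt{l/a}\,(2\zeta\varepsilon+K_1\theta E)$. Finally, $\|h\|_2\leq\|u\|_2+(W\|u\|_2+2E)/\sqrt{\bar\nu}$, and (\ref{err}) follows.
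\end{proof}

We record the inequality
\begin{equation}\label{s21}
s_2\leq s_1 .
\end{equation}
To check it, divide $s,t,s_1,s_2$ by $\mu$, which reduces the formulas to those for $\mu=1$. If $s\geq a/2$, then $s_2=s\leq s_1$ by Cauchy--Schwarz. If $s<a/2$, put $\beta=q/a$. Then $(1-\beta)(1-t)=1-s/a>\frac12$, and so
\[
(s_2/a)^2\leq t^2+\frac{\beta}{2(1-\beta)}\leq t^2+\beta(1-t)\leq t^2+\beta(1-t^2)=(s_1/a)^2.
\]

\begin{proof}[Proof of Theorem \ref{sharp}]
In the examples below, $U=T_0\cup\Tt$, the dimension $N$ is as large as needed, and unspecified entries are zero. We first show that, for all parameters,
\begin{equation}\label{flat}
C^*\geq s_0/g(a+\lceil s_0\rceil).
\end{equation}
Assume $s_0>0$. If $\omega r\leq q+\omega p$, let $h=1$ on $U$ and place the mass $q+\omega p-\omega r$ outside $U$. Otherwise let $h=1$ on $T_0$ and place the mass $p+q/\omega<r$ in $\Tt\setminus T_0$. In both cases distribute this mass in entries equal to $1$ and at most one entry in $(0,1)$. Then $h\in\K$, $\|h\|_1=a+s_0$ and $|\supp h|=a+\lceil s_0\rceil$. Lemma \ref{ex}, with $\xi=1$ on $\supp h$ and $m=s_0$, gives (\ref{flat}).

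(1) Here $s_1=s_2=s_0$ for $\mu=\mu_0$, which gives the upper bound. Since $s_0\geq a$, we have $g(a+\lceil s_0\rceil)=\sqrt{a\min\{b,\lceil s_0\rceil\}}$. So (\ref{flat}) is the lower bound.

(2) From $s(1)=2k-a+(1-\omega)(r-p)<a$ we get $r<p$. Hence $\mu_0=1$ and $\Delta\leq s_0<a$. In particular $k+r<2a$. Also $\nu_0\leq k$, because $W^2\leq k$.

For the upper bound take $\nu=\nu_0-1$. Then $k\leq l<4a$ and $\bar\nu\geq\nu_0$. The choice $i=\min\{a,\lceil l/2\rceil\}$, $j=\min\{b,\lfloor l/2\rfloor\}$ shows that $g(l)\geq\sqrt{kb_0/6}$ for $l\geq2$, and this also holds for $l=1$. Since $\nu^3\leq kb_0W^2$, we have $\nu/\sqrt{kb_0}\leq\sqrt2\,W/\sqrt{\nu_0}$. Therefore
\[
C_2(\nu)\leq\frac{\sqrt6\,\Delta}{\sqrt{kb_0}}+\frac{(\sqrt{12}+2)W}{\sqrt{\min\{b,\nu_0\}}}\leq6\Phi.
\]

For the lower bound, (\ref{flat}) and $g(2a)\leq\min\{a,\sqrt{ab}\}\leq\sqrt{kb_0}$ give $C^*\geq\Delta/\sqrt{kb_0}$. It remains to show, for $W>0$, that
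\begin{equation}\label{Wlow}
C^*\geq\frac{W}{10\sqrt{\min\{b,\nu_0\}}}.
\end{equation}

(i) Suppose $b\leq\nu_0$. Let $h_i=\w_i+W/\sqrt k$ on $T_0$, and put $H=\|h_{T_0}\|_{1,\w}$. Expanding the square gives $\|h_{T_0}\|_2^2=2H$. Let $h=H/j$ on $j$ indices outside $U$, and let $\xi=1$ on $\supp h$. Then $h\in\K$. For large $j$, Lemma \ref{ex} applies with
\[
m=H(1-a/j),\quad\langle h,\xi\rangle\geq W\sqrt k,\quad\vartheta\leq\sqrt{ab},\quad\|h\|_\infty\leq2,\quad\|h\|_2^2=2H+H^2/j.
\]
Letting $j\to\infty$ gives $C^*\geq W/(4\sqrt b)$.

(ii) Suppose $b>\nu_0$, so that $\nu_0\leq b_0$. Put $\tau=\sqrt{b_0/k}\leq1$ and $\kappa=W/\sqrt{\nu_0}$. From $\nu_0^3\geq kb_0W^2$ we get $\kappa\leq1$ and $\kappa\tau/\nu_0\leq1/k$. Take $Z\subseteq U^c$ with $|Z|=\nu_0$, and consider the unit vectors
\[
f_1=\w_{T_0}/W,\qquad f_2=\mathbf 1_{T_0}/\sqrt k,\qquad f_3=\mathbf 1_Z/\sqrt{\nu_0}.
\]
Define $h=f_1+f_2+\kappa f_3$ and $\xi=\tau f_1+f_2+\tau f_3$. Then $\|h_Z\|_1=W\leq\|h_{T_0}\|_{1,\w}$, so $h\in\K$. Each of the $k+\nu_0$ nonzero products $h_i\xi_i$ is at least $\kappa\tau/\nu_0$. We may therefore take $m=\kappa\tau$. With $c=\langle f_1,f_2\rangle\in[0,1]$,
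\[
\langle h,\xi\rangle\geq(1+\tau)(1+c),\qquad
\max_i\frac{h_i}{\xi_i}+\frac{\|h\|_2^2}m\leq\frac1\tau+\frac{3+2c}{\kappa\tau}\leq\frac{4(1+c)}{\kappa\tau}.
\]
Moreover, $\|\xi\|_2^2\leq(1+\tau)^2+\tau^2\leq\frac54(1+\tau)^2$. For $|J|\leq b$ we have $\|(f_2)_J\|_2\leq\tau$, so $\|\xi_J\|_2^2\leq5\tau^2$. Thus $\vartheta\leq\frac52\tau(1+\tau)$, and Lemma \ref{ex} gives $C^*\geq\kappa/10$. This proves (\ref{Wlow}), and hence $\Phi\leq11C^*$.

(3) Put $b_1=\max\{a,b\}$ and $R'=p+\omega^{-1}\sqrt{q\max\{q,a_0\}}$. Both $r$ and $R'$ are at least $p+q/\omega\geq k$. Hence $R\geq k$ and $a_0\min\{b_1,R\}=a\min\{b,R\}$.

For the upper bound we use the pair $(a_0,b_1)$, as in Remark \ref{swap}. With $\mu=1$ we have $a_0\leq s\leq k+r$, so $s_1\leq2r$. With $\mu=1/\omega$ we have $s-\mu q=k-a_0+p$. If $s\geq\mu a_0$, then $s_1=s\leq k+R'$. Otherwise $s_1/\sqrt{a_0}$ is the norm of $t\mathbf 1+(\mu-t)\mathbf 1_{\{1,\dots,q\}}\in\mathbb R^{a_0}$, so
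\[
s_1\leq a_0t+(\mu-t)\sqrt{a_0q}\leq(a_0-q)t+\mu\sqrt{a_0q}\leq k+R'.
\]
One of the two choices of $\mu$ thus gives $s_1\leq2R$. By (\ref{s21}), $\overline C\leq2\Phi'$.

For the lower bound let $h=\sqrt{\max\{q,a_0\}/q}$ on $T_0\setminus\Tt$, if this set is nonempty. Let $h=1$ on $T_0\cap\Tt$ and on $\lfloor R\rfloor$ indices of $\Tt\setminus T_0$. Then $h\in\K$, since $R\leq R'$. Take $\xi=h$ and $m=\|h-h_{\max(a)}\|_2^2\geq\lfloor R\rfloor\geq R/2$. Lemma \ref{ex} gives $C^*\geq m/\vartheta$. Every set $I$ satisfies $\|h_I\|_2^2\leq\min\{|I|,2R\}+a_0$. Hence $\vartheta^2\leq6a_0\min\{b_1,R\}$, and $C^*\geq\Phi'/(2\sqrt6)\geq\Phi'/5$.

Finally, if (3) does not apply, then $\mu_0=1$ and either (1) or (2) applies. The two bounds in (1) differ by a factor of at most $\sqrt2$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asym}]
Since $D\leq2$ and $f^2\leq q/a+\omega^2$, we have $\Psi\leq2\eta$. The choice $\varphi=1/\sqrt2$, $\psi=0$ gives $\Psi\geq\eta/2$. If $\eta=0$, then $C^*=C_2(0)=0$. So let $\eta>0$ be small. All implied constants below are absolute. Put $L=p+r=a+\Delta-q$. We have $r\leq\Delta\leq\eta a$, $q\leq\eta^3a$ and $f\leq\eta^{3/2}$. Consequently both $L$ and $p-r$ equal $a(1+O(\eta))$.

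\medskip
(i) \emph{Upper bound.} Let $0\neq h\in\ker A\cap\K$ and $\lambda_a>0$. We bound $\lambda_a/\theta$. Put $j_0=\lfloor\eta^{3/5}a\rfloor$ and $l=k+r+j_0$, and rescale $A$ so that $\theta=a/l$.

The only consequence of $h\in\K$ that we use is (\ref{sorted}) with $\mu=1$ and $E=0$. After permuting the columns of $A$ and changing their signs, we may therefore assume that $h_1\geq h_2\geq\cdots\geq0$. Let
\[
Q=\{1,\dots,q\},\qquad P=\{q+1,\dots,k+r\},\qquad U=Q\cup P,\qquad v=h_{U^c}.
\]
Then $|P|=L$. Normalize $\|h_U\|_2=1$ and put $\varphi=\|h_P\|_2$. By (\ref{sorted}),
\begin{equation}\label{tail}
\|v\|_1\leq\|h_Q\|_1+\omega\|h_P\|_1\leq(1+O(\eta))\sqrt a\,f(\varphi).
\end{equation}
Since $\|v\|_\infty\leq a^{-1/2}$ and $b\geq a$, it follows that
\begin{equation}\label{tail2}
\|v\|_2\leq\max\big\{\|v\|_1/\sqrt b,\sqrt{\|v\|_1\|v\|_\infty}\big\}=O(\eta^{3/4}).
\end{equation}

Put $\gamma=\Gamma h_U$. Let $J$ consist of the $j_0$ indices outside $U$ with largest $|\gamma_j|$ (all of them, if there are fewer). By Lemma \ref{avg}(4), any $l$ or fewer entries of $\gamma$ outside $U$ have $l_2$ norm at most $1$. Hence
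\begin{equation}\label{gam}
B:=\|\gamma_J\|_2\leq1,\qquad|\gamma_j|\leq(j_0+1)^{-1/2}\leq(\eta^{3/5}a)^{-1/2}\quad(j\notin U\cup J).
\end{equation}
Set $\psi=\sqrt{1-B^2}$. For $\tau\geq0$, Lemma \ref{avg}(4) applied to $h_U$ and $h_P+\tau\gamma_J$ gives
\[
\langle\gamma,h_P\rangle+\tau B^2\leq\sqrt{\varphi^2+\tau^2B^2}+\varphi^2.
\]
Take $\tau=\varphi/\psi$, or let $\tau\to\infty$ if $\psi=0$. We obtain
\begin{equation}\label{deg}
\langle\gamma,h_P\rangle\leq\varphi(\varphi+\psi)=D.
\end{equation}

We now choose a set of exactly $a$ indices on which to test $\lambda_a$. Let
\[
F=\{j\in J:\ v_j\gamma_j>D/L\},\qquad v'=v-v_F,\qquad\pi=(\Delta+|F|)/L=O(\eta^{3/5}).
\]
For small $\eta$ we have $\pi<1$. Let $I$ be a random subset of $P$ of size $\Delta+|F|$, and let $S=(U\setminus I)\cup F$. Then $|S|=a$, $h_S=h_U-h_I+v_F$ and $h_{S^c}=h_I+v'$. Since $Ah=0$,
\begin{equation}\label{test}
\lambda_a\|h_S\|_2^2\leq\|Ah_S\|_2^2=h_S^T\Gamma h_{S^c}
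=\langle\gamma,h_I\rangle+\langle\gamma,v'\rangle+(v_F-h_I)^T\Gamma(h_I+v').
\end{equation}
We take expectations. On the left, $\E\|h_S\|_2^2\geq1-\pi$.

The last term of (\ref{test}) has four parts. Any two distinct indices of $P$ both lie in $I$ with the same probability, which is at most $\pi^2$. By Lemma \ref{avg}(4),
\[
|\E\,h_I^T\Gamma h_I|\leq\pi^2|h_P^T\Gamma h_P|\leq2\pi^2.
\]
Since $\E h_I=\pi h_P$, Lemma \ref{avg}(2) and (\ref{tail2}) give
\[
|\E\,v_F^T\Gamma h_I|+|\E\,h_I^T\Gamma v'|=O(\pi\eta^{3/4}),\qquad|v_F^T\Gamma v'|=O(\eta^{3/2}).
\]
So the last term of (\ref{test}) has expectation $O(\eta^{6/5})$. By (\ref{tail}) and (\ref{gam}), the indices outside $J$ contribute $O(\eta^{3/2-3/10})=O(\eta^{6/5})$ to $\langle\gamma,v'\rangle$. Using (\ref{deg}) and the definition of $F$, we arrive at
\[
(1-\pi)\lambda_a\leq\frac{D\Delta}L+\sum_{j\in J}\min\Big\{\frac DL,\ v_j\gamma_j\Big\}+O(\eta^{6/5}).
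\]
Each minimum is at most $(D/L)^{1/3}|v_j\gamma_j|^{2/3}$. By H\"older's inequality and (\ref{tail}), the sum is at most
\[
(D/L)^{1/3}\|v\|_1^{2/3}B^{2/3}\leq(1+O(\eta))\big[D(1-\psi^2)f(\varphi)^2\big]^{1/3}.
\]
Since $\Psi\leq2\eta$ and $1/\theta=l/a=1+O(\eta^{3/5})$, we conclude that $\lambda_a/\theta\leq\Psi+O(\eta^{6/5})$. By Lemma \ref{char}, the same bound holds for $C^*$.

\medskip
(ii) \emph{Lower bound.} Let $(\varphi,\psi)$ attain the maximum in (\ref{Psi}). As $\Psi>0$, we have $\varphi>0$ and $D>0$. If $q=0$, the objective is nondecreasing in $\varphi$, and we take $\varphi=1$. Put $B=\sqrt{1-\psi^2}$ and
\[
H=\sqrt{q(1-\varphi^2)}+\omega(p-r)\varphi/\sqrt L=(1+O(\eta))\sqrt a\,f(\varphi).
\]
Let $\nu=\lfloor(LHB/D)^{2/3}\rfloor$ if $B\geq\eta^{1/2}$, and $\nu=0$ otherwise. Take a set $Z$ of $\nu$ indices outside $T_0\cup\Tt$. Define $h$ and $\xi$ by the following table, omitting empty sets and setting all other entries to zero:
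\[
\begin{array}{c|ccc}
&T_0\setminus\Tt&\Tt&Z\\ \hline
h_i&\sqrt{(1-\varphi^2)/q}&\varphi/\sqrt L&H/\nu\\
\xi_i&\sqrt{(1-\varphi^2)/q}&(\varphi+\psi)/\sqrt L&B/\sqrt\nu
\end{array}
\]
The choice of $H$ ensures that $h\in\K$. Moreover,
\[
\vartheta\leq\tfrac12\|\xi\|_2^2\leq1+\varphi\psi\leq\langle h,\xi\rangle.
\]
If $\nu\geq1$, then $\nu\geq\frac12(LHB/D)^{2/3}$, and so
\[
\|h_Z\|_2^2=H^2/\nu=O\big(f(\varphi)^{4/3}B^{-2/3}\big)=O(\eta^{5/3}).
\]
On $Z$ we then have $h_i/\xi_i=\|h_Z\|_2/B=O(\eta^{1/3})$. Thus in all cases $\|h\|_2^2=1+O(\eta)$, and $h_i\leq\xi_i$ for every $i$ when $\eta$ is small.

Each of the $L+\nu$ indices in $\Tt\cup Z$ satisfies $h_i\xi_i\geq D/L$. Put
\[
m=(L+\nu-a)D/L=(\Delta-q+\nu)D/L.
\]
If $B\geq\eta^{1/2}$, then $0\leq(DB^2H^2/L)^{1/3}-\nu D/L\leq2/L$. If $B<\eta^{1/2}$, the second term in the objective in (\ref{Psi}) is $O(\eta^{4/3})$. In both cases
\[
\Psi-O(\eta^{4/3}+a^{-1})\leq m\leq(1+O(\eta))\Psi.
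\]
If $m\leq0$, the required bound follows from $C^*\geq0$. Otherwise Lemma \ref{ex} gives
\[
C^*\geq\frac m{m+\|h\|_2^2}\geq m-O(\eta^2)\geq\Psi-O(\eta^{4/3}+a^{-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{comp}]
(1) Let $\mu=1$ and $d=q+r$. Then $s=k-a+\omega k+(1-\omega)d$. By (\ref{s21}) it suffices to prove $s_1\leq s_{\CL}$. If $s\geq a$, then $s_1=s_2=s\leq s_{\CL}$, with strict inequality when $\omega<1$ and $0<d<a$.

If $s<a$, then $d<a$, because $s\geq\omega a+(1-\omega)d$. In $\mathbb R^a$ consider
\[
u=(\underbrace{1,\dots,1}_q,t,\dots,t),\qquad u'=\frac{k-a+\omega k}a\mathbf 1+(1-\omega)\mathbf 1_{\{1,\dots,d\}}.
\]
The entries of each vector sum to $s$, and $u_i'\geq1$ for $i\leq q$. Hence $\langle u'-u,u\rangle=(1-t)\sum_{i\leq q}(u_i'-1)\geq0$. It follows that
\[
s_1=\sqrt a\,\|u\|_2\leq\sqrt a\,\|u'\|_2\leq k-a+\omega k+(1-\omega)\sqrt{ad}\leq s_{\CL}.
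\]

In (2)--(4), the bounds on $C_{\CL}$ follow from $C_{\CL}\geq\sqrt{s_{\CL}/k}$.

(2) Here $\Delta=q=(1-\alpha)k\geq1$, so $1/a\leq1-\alpha$ and $\Psi=c_0(1-\alpha)^{1/3}+O(1-\alpha)$. Apply Theorem \ref{asym}.

(3) Here $\Delta=q=0$. The maximum in (\ref{Psi}) is attained at $\varphi=1$, $\psi=1/3$, and equals $(32\omega^2/27)^{1/3}$. Apply Theorem \ref{asym} again.

(4) Here $W=0$ and $s_0=\Delta=r$. The upper bound $C_2(0)$ and the lower bound (\ref{flat}) both equal $r/g(k+r)$.
\end{proof}

\end{document}
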